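# LP with Extra Constant Modulus Constraints: A Short Proof of Strong Duality and Convergence under Nonvanishing Coefficients

Claude

*Autonomous unpublished manuscript*

***Abstract*—He proposed to solve quadratically constrained quadratic programming (QCQP) problems with constant modulus constraints through a sequence of linear programming (LP) subproblems, each handled by cyclic bisection on its multipliers. His main theorem states that every subproblem has no duality gap, that the bisections solve it in the limit, and that the QCQP objective converges monotonically. This paper gives a short, self-contained proof. As in the original, we assume a feasible starting point, zero tolerances, and that no coefficient of a linearized constraint or of the Lagrangian vanishes. The Lagrangian condition is taken over all nonnegative multipliers, and an example shows that imposing it only along the run is not enough. The proof rests on one identity for the Lagrangian. It needs no strict feasibility, no bounded multipliers, and no monotonicity of the bisected functions. It also dispenses with the non-collinearity assumption of the original theorem and shows that each subproblem has a unique solution.**

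***Index Terms*—QCQP, LP, Constant modulus, Strong duality, Dual coordinate ascent, Majorization-minimization.**

## I. INTRODUCTION

Constant modulus constraints arise in analog beamforming, reflecting surface design and radar waveform design. Together with several quality of service requirements, they lead to a nonconvex QCQP on a product of circles. The inner majorization-minimization (iMM) method of He [1] replaces this problem by LP subproblems on the same circles, and solves each of them by a $K$-bisection method. Its justification is [1, Theorem 1], which is the subject of this paper.

In constant modulus optimization, the linear majorizer is standard [3], and so is the inner approximation of constraints [4]. Pan *et al.* [5] used bisection on the multiplier of a single linearized constraint. Replacing the circles by discs is also a familiar device, used for example with a penalty in [6]. For several constraints, the only proof of the theorem that we have seen is the one in [1]. It uses two propositions and three lemmas, including a limit computed by l'Hôpital's rule and a strict monotonicity result. It then separates strictly feasible subproblems from those with one feasible point, and argues that the multipliers come to rest. Section III gives an instance that satisfies the assumptions, belongs to neither class, and has divergent multipliers. All comparisons here are with the preprint [1]; we have not consulted the related journal article [2].

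In convex programming, dual coordinate ascent goes back to Hildreth [7] and Bregman [8]. Tseng and Bertsekas [9], [10] proved for strictly convex costs that the primal iterates can converge even when the dual iterates are unbounded. We borrow the plan of this literature: bound each primal step by the dual increase, and then examine the primal accumulation points. Multiplier sequences that vanish on the constraints inactive at the limit appear in the approximate KKT conditions of [11]. No convergence or optimality result from these papers is invoked.

In this paper, the cost is linear and the circles supply the curvature. The key step compares a limit point with a competitor element by element. The elements on which they agree cancel exactly, however large the multipliers are, and the others all contribute with the same sign. The contributions are as follows.

- Theorem 1 of [1] is proved from one identity, one proposition and one lemma. We assume a feasible start, zero tolerances, and nonvanishing coefficients (Assumptions 1 and 2(a) below). The non-collinearity condition of [1] is not needed.
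- The quantifier left implicit in [1, Assumption 2] is settled. If that assumption is imposed only on the half-lines searched by the algorithm, the theorem is false. Its conclusion for a subproblem then still holds whenever the algorithm has a limit solution.

Two textbook facts are used. A finitely generated convex cone is closed [12, Theorem 19.1]. A nonempty compact convex set and a disjoint nonempty closed convex set in $\mathbb R^d$ can be strongly separated by a hyperplane [12, Corollary 11.4.2].

*Notation:* The $n$-th element of $\mathbf u$ is $u_n$, and $j=\sqrt{-1}$. The symbols $(\cdot)^*$ and $(\cdot)^H$ denote the conjugate and the conjugate transpose, and $\mathbf e_k$ is the $k$-th unit vector of $\mathbb R^K$. A vector is *zero-free* if none of its elements is zero. We write
$$\mathcal C=\{\mathbf u\in\mathbb C^N:|u_n|=1\ \forall n\},\qquad \mathcal D=\{\mathbf u\in\mathbb C^N:|u_n|\le1\ \forall n\}.$$

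## II. THE CONSTANT MODULUS QCQP AND ITS LP SUBPROBLEMS

Let $f_k(\mathbf x)=\mathbf x^H\mathbf Q_k\mathbf x+2\mathrm{Re}(\mathbf p_k^H\mathbf x)+c_k$ for $k=0,\dots,K$, with $\mathbf Q_k$ Hermitian and $c_k$ real. The problem is
$$\min_{\mathbf x\in\mathcal C}\ f_0(\mathbf x)\quad\text{s.t.}\quad f_k(\mathbf x)\le0,\ \ k=1,\dots,K.\tag{1}$$
Choose $t_k$ with $t_k\mathbf I\succeq\mathbf Q_k$. At a feasible point $\mathbf x_i$ of (1), define
$$\bar f_k(\mathbf x)=\bar c_k-2\mathrm{Re}(\mathbf x^H\mathbf a_k),\tag{2}$$
where $\mathbf a_k=(t_k\mathbf I-\mathbf Q_k)\mathbf x_i-\mathbf p_k$ and $\bar c_k=2t_kN-\mathbf x_i^H\mathbf Q_k\mathbf x_i+c_k$. Expanding the product shows that
$$\bar f_k(\mathbf x)-f_k(\mathbf x)=(\mathbf x-\mathbf x_i)^H(t_k\mathbf I-\mathbf Q_k)(\mathbf x-\mathbf x_i)\ge0,\qquad\mathbf x\in\mathcal C.\tag{3}$$
The iMM method takes as $\mathbf x_{i+1}$ an optimal solution of
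$$\min_{\mathbf x\in\mathcal C}\ \bar f_0(\mathbf x)\quad\text{s.t.}\quad\bar f_k(\mathbf x)\le0,\ \ k=1,\dots,K.\tag{4}$$
By (3), $\bar f_k(\mathbf x_i)=f_k(\mathbf x_i)$, so $\mathbf x_i$ is feasible in (4).

With the Lagrangian $\mathcal L(\mathbf u,\boldsymbol\nu)=\bar f_0(\mathbf u)+\sum_{k=1}^K\nu_k\bar f_k(\mathbf u)$, the dual of (4) is
$$\sup_{\boldsymbol\nu\ge0}\ g(\boldsymbol\nu),\qquad g(\boldsymbol\nu)=\min_{\mathbf u\in\mathcal C}\mathcal L(\mathbf u,\boldsymbol\nu).\tag{5}$$
Every feasible $\mathbf u$ satisfies the weak duality bound $g(\boldsymbol\nu)\le\mathcal L(\mathbf u,\boldsymbol\nu)\le\bar f_0(\mathbf u)$. Put
$$\mathbf z(\boldsymbol\nu)=\mathbf a_0+\sum_{k=1}^K\nu_k\mathbf a_k,\qquad x_n(\boldsymbol\nu)=\frac{z_n(\boldsymbol\nu)}{|z_n(\boldsymbol\nu)|},$$
where $\mathbf x(\boldsymbol\nu)$ is defined whenever $\mathbf z(\boldsymbol\nu)$ is zero-free. The Lagrangian depends on $\mathbf u$ only through $-2\mathrm{Re}(\mathbf u^H\mathbf z(\boldsymbol\nu))$. Hence, for all $\mathbf u,\mathbf y\in\mathbb C^N$,
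$$\mathcal L(\mathbf u,\boldsymbol\nu)-\mathcal L(\mathbf y,\boldsymbol\nu)=2\sum_{n=1}^N|z_n(\boldsymbol\nu)|\,\mathrm{Re}\big(x_n(\boldsymbol\nu)^*(y_n-u_n)\big).\tag{6}$$
For $\mathbf y=\mathbf x(\boldsymbol\nu)$ and $\mathbf u\in\mathcal C$, the right side is $\sum_n|z_n(\boldsymbol\nu)|\,|u_n-x_n(\boldsymbol\nu)|^2$. So $\mathbf x(\boldsymbol\nu)$ attains the minimum in (5), and
$$\mathcal L(\mathbf u,\boldsymbol\nu)=g(\boldsymbol\nu)+\sum_{n=1}^N|z_n(\boldsymbol\nu)|\,|u_n-x_n(\boldsymbol\nu)|^2,\qquad\mathbf u\in\mathcal C.\tag{7}$$

Identity (6) gives an optimality test in which the multipliers need not have a limit.

**Proposition 1.** *Let $\mathbf y$ be feasible in (4), and let $\boldsymbol\nu^m\ge0$ be a sequence, possibly unbounded. Suppose that, for all large $m$, the vector $\mathbf z(\boldsymbol\nu^m)$ is zero-free and $\nu^m_k\bar f_k(\mathbf y)=0$ for $k=1,\dots,K$. If $\mathbf x(\boldsymbol\nu^m)\to\mathbf y$, then $\mathbf y$ is the unique optimal solution of (4), and strong duality holds between (4) and (5).*

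*Proof.* Let $\mathbf u\in\mathcal D$, $\mathbf u\ne\mathbf y$, satisfy $\bar f_k(\mathbf u)\le0$ for $k=1,\dots,K$. For large $m$ we have $\mathcal L(\mathbf y,\boldsymbol\nu^m)=\bar f_0(\mathbf y)$, so (6) gives
$$\bar f_0(\mathbf u)-\bar f_0(\mathbf y)\ \ge\ 2\sum_{n:\,u_n\ne y_n}|z_n(\boldsymbol\nu^m)|\,\mathrm{Re}\big(x_n(\boldsymbol\nu^m)^*(y_n-u_n)\big).$$
Each real part in this nonempty sum tends to $1-\mathrm{Re}(y_n^*u_n)$, which is positive because $|u_n|\le1=|y_n|$ and $u_n\ne y_n$. Taking one large $m$ yields $\bar f_0(\mathbf u)>\bar f_0(\mathbf y)$. Thus $\mathbf y$ is the unique solution of (4), even when $\mathcal C$ is enlarged to $\mathcal D$.

Strong duality now follows by the usual separation argument. Fix $\alpha<\bar f_0(\mathbf y)$. The image of $\mathcal D$ under $(\bar f_0-\alpha,\bar f_1,\dots,\bar f_K)$ is compact and convex, and we have just shown that it misses the nonpositive orthant. Strong separation gives $\lambda_0,\dots,\lambda_K\ge0$ such that
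$$\lambda_0(\bar f_0(\mathbf u)-\alpha)+\sum_{k=1}^K\lambda_k\bar f_k(\mathbf u)>0\qquad\text{for all }\mathbf u\in\mathcal D.$$
The choice $\mathbf u=\mathbf y$ forces $\lambda_0>0$. Then $\nu_k=\lambda_k/\lambda_0$ gives $g(\boldsymbol\nu)>\alpha$. Let $\alpha$ increase to $\bar f_0(\mathbf y)$ and use weak duality. $\square$

We next recall [1, Algorithm 2]. As in [1, footnote 1], all tolerances are zero and the arithmetic is exact.

> **Algorithm 1** ($K$-bisection method of [1]). Start from any finite $\boldsymbol\nu^0\ge0$, and repeat sweeps over $k=1,\dots,K$. To update $\nu_k$, hold the other multipliers fixed and let $\varphi(s)=\bar f_k(\mathbf x(\boldsymbol\nu))|_{\nu_k=s}$ for $s\ge0$.
>
> - **(U1)** If $\varphi(0)\le0$, set $\nu_k=0$.
> - **(U2)** Otherwise, if $\lim_{s\to\infty}\varphi(s)=0$, stop and return $\exp(j\arg\mathbf a_k)$.
> - **(U3)** Otherwise, bracket a zero of $\varphi$ by doubling, locate it by bisection, and assign it to $\nu_k$.
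>
> If a sweep does not increase $g$, stop and return $\mathbf x(\boldsymbol\nu)$.

Let $\boldsymbol\nu^m$ be the multiplier vector after $m$ single updates, and put $\mathbf x^m=\mathbf x(\boldsymbol\nu^m)$. The *limit solution* is the returned point if the algorithm stops. Otherwise it is $\lim_m\mathbf x^m$, provided this limit exists.

**Lemma 1.** *Suppose that $\mathbf a_k$ is zero-free, and that $\mathbf z$ is zero-free on the half-line searched in an update of $\nu_k$. Then the update is well defined. In case (U2), the returned point is $\mathbf x_i$, and $\bar f_k(\mathbf x_i)=0$. In the other cases, the new vector $\boldsymbol\nu'$ and the point $\mathbf x'=\mathbf x(\boldsymbol\nu')$ satisfy*
$$\bar f_k(\mathbf x')\le0,\qquad\nu_k'\bar f_k(\mathbf x')=0,\tag{8}$$
$$g(\boldsymbol\nu')-g(\boldsymbol\nu)\ge\sum_{n=1}^N|z_n(\boldsymbol\nu)|\,|x_n'-x_n(\boldsymbol\nu)|^2.\tag{9}$$

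*Proof.* As $\nu_k\to\infty$, the point $\mathbf x(\boldsymbol\nu)$ tends to $\exp(j\arg\mathbf a_k)$, which is the unique minimizer of $\bar f_k$ on $\mathcal C$. Hence $\lim_{s\to\infty}\varphi(s)\le\bar f_k(\mathbf x_i)\le0$. In case (U2) both inequalities are equalities, so $\mathbf x_i$ is that minimizer. In case (U3) the continuous function $\varphi$ is positive at $0$ and negative for large $s$, so doubling ends and bisection converges to a zero.

Both (U1) and (U3) give (8). Therefore
$$g(\boldsymbol\nu')=\mathcal L(\mathbf x',\boldsymbol\nu')=\mathcal L(\mathbf x',\boldsymbol\nu)+(\nu_k'-\nu_k)\bar f_k(\mathbf x')\ge\mathcal L(\mathbf x',\boldsymbol\nu),$$
and (7) gives (9). $\square$

The assumptions of [1], imposed at every outer iteration $i$, are the following.

**Assumption 1.** *The vectors $\mathbf a_1,\dots,\mathbf a_K$ are zero-free.*

**Assumption 2.** *For all $\boldsymbol\nu\ge0$: (a) $\mathbf z(\boldsymbol\nu)$ is zero-free; (b) for each $k$, the vector $\mathbf z(\boldsymbol\nu)-\nu_k\mathbf a_k$ is not a real multiple of $\mathbf a_k$.*

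In [1], Assumption 2 is written for one multiplier at a time, with the others left unquantified. We let them take all nonnegative values, and treat the other reading in Appendix A. Part (b) is not used in the proof below.

**Theorem 1** (cf. [1, Theorem 1])**.** *Let $\mathbf x_0$ be feasible in (1), and let Assumptions 1 and 2(a) hold.*

1) *At every outer iteration, strong duality holds between (4) and (5). The limit solution of Algorithm 1 exists and is the unique optimal solution of (4).*
2) *The iterates $\mathbf x_i$ of the iMM method, with Algorithm 1 as subproblem solver, are feasible in (1). The values $f_0(\mathbf x_i)$ are nonincreasing and converge.*

*Proof.* Suppose that $\mathbf x_i$ is feasible in (1). For part 1, we verify the hypotheses of Proposition 1.

If the algorithm stops in (U2), take $\mathbf y=\mathbf x_i$ and the multipliers $m\mathbf e_k$, $m\to\infty$; Lemma 1 and Assumption 1 give the hypotheses. If it stops because a sweep does not increase $g$, then by (9) the point $\mathbf x(\boldsymbol\nu)$ did not move during that sweep. So (8) holds for every $k$ at the final $\boldsymbol\nu$, and a constant sequence will do.

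Suppose that it never stops. For each $n$, the set $\{z_n(\boldsymbol\nu):\boldsymbol\nu\ge0\}$ is a translate of a finitely generated cone, hence closed, and it does not contain $0$. So there is $\delta>0$ with $|z_n(\boldsymbol\nu)|\ge\delta$ for all $n$ and all $\boldsymbol\nu\ge0$. Summing (9) and using weak duality, we get
$$\delta\sum_{m\ge0}\|\mathbf x^{m+1}-\mathbf x^m\|_2^2\le\bar f_0(\mathbf x_i)-g(\boldsymbol\nu^0).\tag{10}$$
In particular, $\mathbf x^{m+1}-\mathbf x^m\to\mathbf 0$.

Let $\mathbf x^m\to\mathbf y\in\mathcal C$ along a subsequence. Fix $k$, and for $m\ge K$ let $m_k\in(m-K,m]$ be the index of the latest update of $\nu_k$. Then $\nu_k^m=\nu_k^{m_k}$, and $\mathbf x^{m_k}\to\mathbf y$ along the same subsequence. By (8),
$$\bar f_k(\mathbf x^{m_k})\le0,\qquad\nu_k^m\,\bar f_k(\mathbf x^{m_k})=0.$$
The first relation gives $\bar f_k(\mathbf y)\le0$. If $\bar f_k(\mathbf y)<0$, the second gives $\nu_k^m=0$ for all large $m$ in the subsequence. Proposition 1 therefore applies: strong duality holds, and $\mathbf y$ is the unique solution of (4). Since $\mathcal C$ is compact and $\mathbf y$ was an arbitrary accumulation point, the whole sequence $\mathbf x^m$ converges to this solution.

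For part 2, inequality (3) gives $f_k(\mathbf x_{i+1})\le\bar f_k(\mathbf x_{i+1})\le0$ for $k\ge1$. So $\mathbf x_{i+1}$ is feasible in (1), and the argument applies to every $i$ by induction. Moreover,
$$f_0(\mathbf x_{i+1})\le\bar f_0(\mathbf x_{i+1})\le\bar f_0(\mathbf x_i)=f_0(\mathbf x_i),$$
and $f_0$ is bounded below on $\mathcal C$. $\square$

The proof is complete without any information on the limit of the multipliers. Such information is easily recovered.

**Remark 1.** Let $\mathbf y$ solve (4), under the assumptions of Theorem 1.

- Let $\bar{\boldsymbol\nu}$ be a finite accumulation point of $\boldsymbol\nu^m$, or the final vector of a run stopped after a sweep. Then $\mathbf x(\bar{\boldsymbol\nu})=\mathbf y$ and $\bar\nu_k\bar f_k(\mathbf y)=0$ for all $k$. So $g(\bar{\boldsymbol\nu})=\bar f_0(\mathbf y)$, and $\bar{\boldsymbol\nu}$ solves (5).
- If (4) has a strictly feasible point $\mathbf u$, the multipliers are bounded, because $g(\boldsymbol\nu^0)\le g(\boldsymbol\nu^m)\le\mathcal L(\mathbf u,\boldsymbol\nu^m)$.
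- After a stop in (U2), we have $\mathbf x(s\mathbf e_k)-\mathbf y=O(1/s)$ as $s\to\infty$. Then (7) gives $\bar f_0(\mathbf y)-g(s\mathbf e_k)=O(1/s)$, so the dual value is approached along $s\mathbf e_k$.

## III. APPLICATION WITH UNBOUNDED MULTIPLIERS

The following instance shows why the limit solution has to be taken in $\mathbf x$ rather than in $\boldsymbol\nu$. Let $N=K=2$, $\mathbf Q_k=\mathbf 0$, $t_k=0$ and $\mathbf p_k=-\mathbf a_k$, so that (1) and (4) coincide. Take
$$\mathbf a_0=(j,j),\quad\mathbf a_1=(1,1),\quad\mathbf a_2=(1,-1),\quad c_0=0,\quad c_1=c_2=2.$$
Both elements of $\mathbf z(\boldsymbol\nu)=(j+\nu_1+\nu_2,\ j+\nu_1-\nu_2)$ have imaginary part $1$, while $\mathbf a_1$ and $\mathbf a_2$ are real. So Assumptions 1 and 2 hold in full.

The constraints read $\mathrm{Re}\,x_1\pm\mathrm{Re}\,x_2\ge1$. The feasible set consists of the two points $(1,\pm j)$, and neither is strictly feasible. The optimum is $(1,j)$, with value $-2$. On the dual side,
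$$g(\boldsymbol\nu)=2(\nu_1+\nu_2)-2\sqrt{1+(\nu_1+\nu_2)^2}-2\sqrt{1+(\nu_1-\nu_2)^2}<-2,$$
so the dual supremum $-2$ is not attained. By Remark 1, no sweep ends the run. Case (U2) never occurs either, since $\min_{\mathcal C}\bar f_k=-2$ for $k=1,2$.

Theorem 1 gives $\mathbf x^m\to(1,j)$. This forces $\nu_1^m+\nu_2^m\to\infty$ and $\nu_1^m-\nu_2^m\to0$, so both multipliers diverge. The instance lies outside the case distinction in the proof of [1], but the conclusion of the theorem holds for it.

## IV. CONCLUSIONS

The main theorem of [1] has been derived from the Lagrangian identity (6), for a feasible start, zero tolerances, and Assumptions 1 and 2(a). The identity bounds the primal steps by the dual increase, and it shows that every accumulation point is the unique solution of the subproblem. Strong duality then follows by separation. As in [1, Theorem 1], the outer convergence statement concerns the objective values. The separate KKT claim of [1, Theorem 2] is not considered here.

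## APPENDIX A
## THE QUANTIFIER IN ASSUMPTION 2

One could impose Assumption 2 only on the half-lines that Algorithm 1 actually searches. Under this weaker reading, part 1 of the theorem is false.

Let $N=1$ and $K=2$, with $\mathbf Q_k=0$, $t_k=0$, $c_k=0$ and $p_k=-a_k$, where
$$a_0=-1,\qquad a_1=e^{j\pi/3},\qquad a_2=e^{-j\pi/3}.$$
The problem is to minimize $2\mathrm{Re}\,x$ on the arc $|\arg x|\le\pi/6$, and its value is $\sqrt3$. Since $a_1+a_2=1$, we have
$$z(\boldsymbol\nu)=(\nu_1-1)a_1+(\nu_2-1)a_2,\qquad g(\boldsymbol\nu)=-2|z(\boldsymbol\nu)|.$$
The dual value is $0$, so there is a duality gap.

Start from $\boldsymbol\nu^0=\mathbf 0$, and write $l=3-k$. Because $\mathrm{Re}(a_k^*z)=\nu_k-(1+\nu_l)/2$, each update sets $\nu_k=(1+\nu_l)/2$. Both multipliers therefore stay below $1$. The numbers $a_1$ and $a_2$ are linearly independent over $\mathbb R$, so both parts of Assumption 2 hold on every half-line searched. Nevertheless, $x^m$ alternates forever between the infeasible points $-e^{-j\pi/6}$ and $-e^{j\pi/6}$.

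The absence of a limit solution is the only way in which the weaker reading can fail.

**Corollary 1.** *Let $\mathbf x_i$ be feasible in (1), let Assumption 1 hold, and let $\mathbf z$ be zero-free on every half-line searched by Algorithm 1. If the limit solution exists, then it is the unique optimal solution of (4), and strong duality holds between (4) and (5).*

*Proof.* Lemma 1 applies to every update. In the proof of Theorem 1, the full Assumption 2(a) was needed only for (10), and (10) was used only to obtain $\mathbf x^{m+1}-\mathbf x^m\to\mathbf 0$. This is automatic when $\mathbf x^m$ converges. $\square$
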